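\documentclass[aps,twocolumn,pre,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{The spectral boundary of the non-interacting ASEP -- a short proof by a commutator cycle and a planar inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Removing the diagonal from the generator of the asymmetric simple exclusion process (ASEP) leaves a hopping matrix, the ``non-interacting'' ASEP. Nakerst, Prosen and Haque found that its complex spectrum is bounded by arcs that meet in spikes, $L$ of them on a ring of $L$ sites and $L+1$ on an open chain. We give a short, self-contained proof. It covers the ring with $L\ge3$, unequal hopping rates and any filling other than empty or full, and the totally asymmetric open chain with positive entry and exit rates. For the open chain, the commutator with the hopping matrix, extended by one spin, permutes $2L+2$ explicit operators cyclically up to scalar factors. The Perron-Frobenius theorem then selects the physical fermion parity, and no Bogoliubov transformation has to be computed. For both boundary conditions, one inequality for sums of unit vectors shows that the regions cut out by the arcs contain no eigenvalues, and identifies the eigenvalues on the arcs. We make no claim about the spectral boundary of the interacting ASEP.
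\end{abstract}

\maketitle

\section{Introduction}

In the asymmetric simple exclusion process (ASEP), particles hop with a bias along a chain of $L$ sites, and no site holds more than one of them \cite{Derrida,GM}. If all hops go in one direction, the process is called totally asymmetric (TASEP). The chain is either closed to a ring (periodic boundary conditions, pbc) or attached to reservoirs (open boundary conditions, obc).

The generator of the process is not Hermitian, and its eigenvalues occupy a region of the complex plane with a serrated edge. For the periodic TASEP, Prolhac \cite{Prolhac} observed $L$ peaks on this edge and studied them by Bethe ansatz. Nakerst, Prosen and Haque \cite{NPH} explained the effect through the family
\begin{equation}
H_U=H_0+U\mathcal I ,
\end{equation}
where $H_0$ and $\mathcal I$ are the off-diagonal and diagonal parts of the generator. Their main analytical result concerns the ``non-interacting'' matrix $H_0$. Its eigenvalues are sums of scaled roots of unity, and its spectral boundary consists of arcs meeting in $L$ spikes for pbc and $L+1$ spikes for obc. This is the result we prove, in the form of Theorems~\ref{thm:spectrum} and~\ref{thm:boundary}. As in Ref.~\cite{NPH}, the hopping rates are arbitrary for pbc and totally asymmetric for obc. The evidence in Ref.~\cite{NPH} for spikes at $U>0$ and in random graphs is numerical, and we do not address it.

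Most of the work lies in the open chain. Ref.~\cite{NPH} uses a Kramers-Wannier duality, a Jordan-Wigner transformation, a new pairing of Majorana fermions and a normal form for antisymmetric matrices. Only states of one fermion parity belong to $H_0$, and that parity is determined numerically. For both boundary conditions the eigenvalues on the arcs are exhibited, but it is not shown that all the others stay behind the arcs.

The open-chain spectrum has an earlier history. Bilstein and Wehefritz \cite{BW97} diagonalized the same matrix by adding two spins, and stated the parity rule without proof. They later developed a projection method for general boundary terms, based on a one-point function expressed through Pfaffians \cite{BW99}. Lazarescu \cite{Laz13,Laz17} met $H_0$ as the high-current limit of the ASEP, and used the Perron-Frobenius theorem to obtain its leading eigenvalue from a Hermitian XX chain. The matrix also occurs in algebraic geometry: for suitable rates, $2H_0$ is quantum multiplication by the hyperplane class of a Lagrangian Grassmannian. In that setting Cheong \cite{Cheong} found all eigenvalues, with the parity rule, and those of largest modulus; see also Ref.~\cite{CMP}. That proof rests on the description of the quantum cohomology ring in Ref.~\cite{KT} and on orthogonality identities for Pfaffians.

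The eigenvalue formulas are therefore not new. Neither are two of our tools, Jordan-Wigner ladder operators \cite{LSM} and an auxiliary degree of freedom that absorbs terms linear in the fermions \cite{Colpa,BW97}. The simplification comes from three observations. First, in a suitable basis the single-body problem is one weighted cycle, so its spectrum can be read off. This cycle is implicit in the recursion of Appendix~B of Ref.~\cite{NPH}. Second, if the ladder starts at the Perron-Frobenius eigenvector, a dimension count gives all eigenvectors together with their parity. The ladder operators need not be computed, normalized or shown to be canonical. Third, both spectral boundaries follow from one inequality, a small extension of an olympiad problem \cite{IMO}. We have not found the resulting eigenvalue-free disks proved elsewhere.

Sec.~\ref{sec:generator} defines the matrices and states the theorems. They are proved for pbc in Sec.~\ref{sec:pbc} and for obc in Sec.~\ref{sec:obc}. Sec.~\ref{sec:spikes} deduces the sharpness of the spikes, and Sec.~\ref{sec:discussion} concludes. The Appendix, which the proofs do not use, checks the Bethe equations of Ref.~\cite{NPH} for general $U$.

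\section{Generator matrix of ASEP}\label{sec:generator}

We first fix the notation and then state the result. Each site carries a spin, up for a particle and down for a hole. Thus $\sigma_j^+$ adds a particle at site $j$ and $\sigma_j^-$ removes one. Matrices are written in the basis of configurations.

\subsection{Periodic Boundary Conditions}

On a ring of $L\ge2$ sites, with rates $p,q\ge0$ and $p+q=1$,
\begin{equation}
H_0=\sum_{j=1}^{L}\left(p\,\sigma_{j+1}^+\sigma_j^-+q\,\sigma_j^+\sigma_{j+1}^-\right).
\end{equation}
We restrict $H_0$ to the sector with $N$ particles, $0<N<L$. Exchanging particles with holes and reflecting the ring maps this sector to the one with $L-N$ particles and preserves $H_0$. We may therefore assume $N\le L/2$ when we discuss the boundary.

\subsection{Open Boundary Conditions}

On an open chain of $L\ge1$ sites, with entry and exit rates $\alpha,\beta>0$,
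\begin{equation}
H_0=\alpha\sigma_1^++\sum_{j=1}^{L-1}\sigma_{j+1}^+\sigma_j^-+\beta\sigma_L^- .
\end{equation}

\subsection{Spectrum}

\begin{theorem}\label{thm:spectrum}
In both cases $H_0$ is diagonalizable. Its eigenvalues, counted with multiplicity, are as follows.

(a) For pbc they are
\begin{equation}\label{eq:pbc_spec}
E=\sum_{\lambda\in S}\left(p\lambda+q\bar\lambda\right),
\end{equation}
where $S$ runs over the $N$-element sets of solutions of $\lambda^L=(-1)^{N-1}$.

(b) For obc let $K=L+1$, $r=(2\alpha\beta)^{1/K}$ and
\begin{equation}\label{eq:lambda}
\lambda_j=r\,e^{i\pi(2j-K-1)/(2K)},\qquad j=1,\dots,K.
\end{equation}
The eigenvalues are
\begin{equation}\label{eq:obc_spec}
E=\frac12\sum_{j=1}^{K}\epsilon_j\lambda_j,\qquad \epsilon_j=\pm1,\quad\prod_{j=1}^{K}\epsilon_j=1 .
\end{equation}
\end{theorem}

The two boundaries can be described together, using the parameters
\begin{equation*}
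\begin{array}{c|cccc}
 & K & r & \phi & m\\ \hline
\text{pbc} & L & 1 & \pi N/L & N\\
\text{obc} & \;L+1\; & \;(2\alpha\beta)^{1/(L+1)}\; & \;\pi L/(2L+2)\; & L
\end{array}
\end{equation*}
and the two radii
\begin{equation}
R=r\,\frac{\sin\phi}{\sin(\pi/K)},\qquad M=r\,\frac{\sin(\phi+\pi/K)}{\sin(\pi/K)} .
\end{equation}
For $k$ modulo $K$ we define tips, centers and arcs by
\begin{gather}
T_k=R\,e^{2\pi ik/K},\qquad C_k=M e^{i\pi(2k+1)/K},\\
z_k(\theta)=e^{i\pi(2k+1)/K}\left(M-re^{i\theta}\right),\qquad|\theta|\le\phi .\label{eq:arc}
\end{gather}
The addition formula for the sine gives
\begin{equation}\label{eq:triangle}
M-re^{\pm i\phi}=R\,e^{\mp i\pi/K},
\end{equation}
so the arc $z_k$ joins $T_k$ to $T_{k+1}$.

\begin{theorem}\label{thm:boundary}
Take either obc, or pbc with $p=1$, $q=0$, $L\ge3$ and $1\le N\le L/2$. The spectrum of $H_0$ is invariant under rotation by $2\pi/K$. Moreover:

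(a) Every eigenvalue satisfies $|E|\le R$. The eigenvalues with $|E|=R$ are exactly the $K$ tips $T_k$.

(b) Every eigenvalue satisfies $|E-C_k|\ge r$ for all $k$. The eigenvalues with $|E-C_k|=r$ are exactly the points $z_k(\theta_l)$ with $\theta_l=(2l/m-1)\phi$ and $l=0,\dots,m$.
\end{theorem}

The spectrum thus lies in a disk from which $K$ smaller disks have been removed,
\begin{equation}
\mathcal D=\{|z|\le R\}\setminus\bigcup_k\{|z-C_k|<r\}.
\end{equation}
Since $M>0$, the circles $|z|=R$ and $|z-C_k|=r$ have different centers, and they cross at $T_k$ and $T_{k+1}$. The small disk covers the stretch of the large circle between these tips, and the arc $z_k$ is the part of the small circle inside the large disk. Hence $\mathcal D$ reaches the circle $|z|=R$ in exactly $K$ spikes. Its boundary is contained in the union of the arcs, and the eigenvalues on that boundary are the points $z_k(\theta_l)$.

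The arcs are those described in Ref.~\cite{NPH}. (In the parametrization printed there, the constant $\gamma_1$ for pbc should be $M$ rather than $R$, and the angular period for obc should be $2\pi/(L+1)$.)

For pbc with general rates, Eq.~\eqref{eq:pbc_spec} shows that the spectrum is the image of the TASEP spectrum under $z\mapsto pz+q\bar z$. If $p\ne q$, this real-linear map is invertible, so the $L$ spikes persist and the circles become ellipses. If $p=q$, the spectrum is real.

\section{``Non-interacting'' ASEP with pbc}\label{sec:pbc}

Sec.~\ref{sec:pbc_spec} recalls the standard derivation of Theorem~\ref{thm:spectrum}(a). Sec.~\ref{sec:lemma} contains the planar inequality, and Sec.~\ref{sec:pbc_boundary} applies it to the ring.

\subsection{Single- and many-body spectrum}\label{sec:pbc_spec}

Let $e_1,\dots,e_L$ be the standard basis of $\mathbb C^L$. Identify the configuration with particles at $x_1<\dots<x_N$ with $e_{x_1}\wedge\dots\wedge e_{x_N}$. Define $Ve_j=e_{j+1}$ for $j<L$ and $Ve_L=(-1)^{N-1}e_1$.

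Then $H_0$ acts by applying $pV+qV^{-1}$ to one factor and summing over the factors. Indeed, a hop onto an occupied site gives zero by antisymmetry, and in a hop between sites $L$ and $1$ the sign in $V$ cancels the sign from reordering. The eigenvalues of $V$ are the $L$ solutions of $\lambda^L=(-1)^{N-1}$. Wedge products of $N$ of its eigenvectors form a basis of eigenvectors of $H_0$, with the eigenvalues \eqref{eq:pbc_spec}.

\subsection{Sums of unit vectors}\label{sec:lemma}

An odd number of unit vectors in a half-plane have a sum of length at least one \cite{IMO}. This is the case $\phi=\pi/2$ of the following lemma. The proof adapts the familiar solution, which projects onto the middle vector.

\begin{lemma}
Let $0\le\phi\le\pi/2$. Let $t_1\le\dots\le t_{2s+1}$ lie in $[\phi-\pi,\pi-\phi]$, with at least $s+1$ of them in $[-\phi,\phi]$. Then $w=\sum_je^{it_j}$ satisfies $|w|\ge1$. If $|w|=1$, then $w$ equals a summand whose angle lies in $[-\phi,\phi]$, and the other summands cancel in antipodal pairs.
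\end{lemma}

\begin{proof}
The middle angle $t=t_{s+1}$ lies in $[-\phi,\phi]$, since at most $s$ angles lie outside this interval. For $1\le j\le s$, pair $t_j$ with $t_{j+s+1}$. If these differed by more than $\pi$, we would have $t_j<-\phi$ and $t_{j+s+1}>\phi$. That would leave only $s$ places for angles in $[-\phi,\phi]$.

So $u=t-t_j$ and $v=t_{j+s+1}-t$ are non-negative with $u+v\le\pi$. Therefore $\cos u+\cos v\ge0$, with equality only for $u+v=\pi$. Adding the pairs and the middle term gives $|w|\ge\Re(e^{-it}w)\ge1$. If $|w|=1$, every pair is antipodal, and so $w=e^{it}$.
\end{proof}

\subsection{Spectral boundary}\label{sec:pbc_boundary}

Let $p=1$ and $q=0$. The solutions of $\lambda^L=(-1)^{N-1}$, which we call roots, are $\mu_j=e^{i\pi(2j-N-1)/L}$ with $j$ modulo $L$. Rotation by $2\pi/L$ permutes them and so preserves the spectrum. Summing geometric series gives
\begin{equation}
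\mu_1+\dots+\mu_N=T_0,\qquad \mu_1+\dots+\mu_{N+1}=C_0 .
\end{equation}
In particular, the tips are the sums of $N$ consecutive roots.

For part (a), write an eigenvalue as $E=|E|u$ with $|u|=1$. The $N$ roots nearest to $u$ can be taken consecutive, so they add up to a tip $T$. Hence
\begin{equation}
|E|=\Re(\bar uE)\le\Re(\bar uT)\le R .
\end{equation}
If $|E|=R$, then $T=Ru=E$.

For part (b), it suffices to take $k=0$. Measure angles from the direction $e^{i\pi/L}$. The set $A=\{\mu_1,\dots,\mu_{N+1}\}$ then consists of all roots with angles in $[-\phi,\phi]$, and these angles are $\theta_0,\dots,\theta_N$. For $E=\sum_{\lambda\in S}\lambda$ we have
\begin{equation}
C_0-E=\sum_{\lambda\in A\setminus S}\lambda+\sum_{\lambda\in S\setminus A}(-\lambda).
\end{equation}
If the second sum has $s$ terms, the first has $s+1$. The terms of the second sum have angles in $(\phi-\pi,\pi-\phi)$. The lemma gives $|C_0-E|\ge1$.

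Suppose that equality holds. For even $L$ every summand is a root, so the lemma gives $C_0-E\in A$. For odd $L$ no two summands are antipodal, so $s=0$ and again $C_0-E\in A$. Conversely, for each $\lambda\in A$ the set $S=A\setminus\{\lambda\}$ gives the eigenvalue $C_0-\lambda$. These are the points $z_0(\theta_l)$, which proves Theorem~\ref{thm:boundary} for pbc.

\section{``Non-interacting'' TASEP with obc}\label{sec:obc}

Throughout this section $K=L+1$. Sec.~\ref{sec:cycle} exhibits the commutator cycle, Sec.~\ref{sec:ladder} deduces Theorem~\ref{thm:spectrum}(b), and Sec.~\ref{sec:obc_boundary} determines the boundary.

\subsection{Single-body spectrum}\label{sec:cycle}

Add one spin with Pauli matrices $\tau^x,\tau^z$. On the resulting space of dimension $2^K$, let
\begin{equation}
\hat H=\alpha\tau^z\sigma_1^++\sum_{j=1}^{L-1}\sigma_{j+1}^+\sigma_j^-+\beta\sigma_L^- .
\end{equation}
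The block $\tau^z=1$ is $H_0$, and the block $\tau^z=-1$ is $H_0$ with $\alpha$ replaced by $-\alpha$. With $P_j=\prod_{k\le j}(-\sigma_k^z)$ and $P_0=1$, define the $2K$ operators
\begin{equation}\label{eq:JW}
\begin{aligned}
c_j&=\tau^xP_{j-1}\sigma_j^-, &\qquad a&=\tau^x\tau^z,\\
c_j^\dagger&=\tau^xP_{j-1}\sigma_j^+, & b&=\tau^xP_L ,
\end{aligned}
\end{equation}
where $1\le j\le L$. Each of them exchanges the two blocks. Their only non-zero anticommutators are
\begin{equation}\label{eq:CAR}
\{c_j,c_j^\dagger\}=1,\qquad\{a,a\}=-2,\qquad\{b,b\}=2,
\end{equation}
so they are linearly independent. They also generate all $2^K\times2^K$ matrices. Indeed, $1-2c_j^\dagger c_j=-\sigma_j^z$ gives every $P_j$, after which Eq.~\eqref{eq:JW} gives $\tau^x$, $\tau^z$ and every $\sigma_j^\pm$.

Since $-\sigma^z\sigma^-=\sigma^-$, we have
\begin{equation}
\hat H=\alpha\,c_1^\dagger a+\sum_{j=1}^{L-1}c_{j+1}^\dagger c_j+\beta\,b\,c_L .
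\end{equation}
Write $X\xrightarrow{w}Y$ for $[\hat H,X]=wY$. Equation~\eqref{eq:CAR} and the identity $[XY,Z]=X\{Y,Z\}-\{X,Z\}Y$ give
\begin{equation}\label{eq:cycle}
\begin{gathered}
a\xrightarrow{-2\alpha}c_1^\dagger\xrightarrow{\;1\;}\cdots\xrightarrow{\;1\;}c_L^\dagger\xrightarrow{\;\beta\;}b,\\
b\xrightarrow{-2\beta}c_L\xrightarrow{-1}\cdots\xrightarrow{-1}c_1\xrightarrow{-\alpha}a .
\end{gathered}
\end{equation}
This is a single cycle of length $2K$. The eigenvalues of a weighted cycle of this length are the $2K$-th roots of the product of its weights, that is, the solutions of
\begin{equation}\label{eq:roots}
\lambda^{2K}=(-1)^L\,4\alpha^2\beta^2 .
\end{equation}
These are the distinct numbers $\pm\lambda_j$ of Eq.~\eqref{eq:lambda}, and $\Re\lambda_j>0$. The span of the operators \eqref{eq:JW} therefore has a basis $B_1^\pm,\dots,B_K^\pm$ with
\begin{equation}\label{eq:ladder}
[\hat H,B_j^\pm]=\pm\lambda_jB_j^\pm .
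\end{equation}

\subsection{Many-body spectrum}\label{sec:ladder}

We use two standard facts about a matrix with non-negative entries \cite{HJ}. Its spectral radius is an eigenvalue (Perron-Frobenius), and changing signs of its entries cannot increase the spectral radius. So $\hat H$ has an eigenvector $\Omega$ \emph{in the block} $\tau^z=1$ whose eigenvalue $E_0$ is the spectral radius of all of $\hat H$. Since $|E_0+\lambda_j|>E_0$, Eq.~\eqref{eq:ladder} forces $B_j^+\Omega=0$ for every $j$.

The $B_j^\pm$ generate all matrices, so every vector is a linear combination of products of them applied to $\Omega$. Their anticommutators, and hence their squares, are scalars. We can therefore sort the factors, with the $B_j^+$ on the right, and remove repetitions, at the cost of shorter products. It follows that the vectors
\begin{equation}
\Omega_F=\prod_{j\in F}B_j^-\,\Omega,\qquad F\subseteq\{1,\dots,K\},
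\end{equation}
with factors in increasing order, span the whole space. There are $2^K$ of them, so they form a basis.

Each factor exchanges the two blocks. Hence the $\Omega_F$ with $|F|$ even form a basis of the block $\tau^z=1$. By Eq.~\eqref{eq:ladder} they are eigenvectors of $H_0$, with eigenvalues
\begin{equation}
E_0-\sum_{j\in F}\lambda_j,\qquad|F|\text{ even}.
\end{equation}
Finally, $H_0$ has trace zero, and each $j$ lies in half of the even sets $F$. Thus $E_0=\frac12\sum_j\lambda_j$, which proves Theorem~\ref{thm:spectrum}(b).

Passing to the complement of $F$ gives the form used in Ref.~\cite{NPH}: an eigenvalue is $-E_0$ plus a sum of distinct $\lambda_j$, whose number has the parity of $L+1$. If $\alpha\beta=0$, all eigenvalues vanish by continuity.

\subsection{Spectral boundary}\label{sec:obc_boundary}

A geometric series gives $E_0=r/[2\sin(\pi/2K)]=R=M$. The numbers $\epsilon_j\lambda_j$ contain one solution of Eq.~\eqref{eq:roots} from each antipodal pair, and their product is $r^K\prod_j\epsilon_j$. Rotation by $\pm\pi/K$ turns such a selection into another one and reverses the sign of the product. It therefore exchanges the two parities.

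Rotating twice, we see that the spectrum is invariant under rotation by $2\pi/K$. It contains $E_0=T_0$, and hence all tips. Rotating once, we see that the eigenvalues can also be listed as
\begin{equation}\label{eq:odd}
E=e^{i\pi/K}\Bigl(M-\sum_{j\in F}\lambda_j\Bigr),\qquad|F|\text{ odd}.
\end{equation}
The $\lambda_j$ have modulus $r$ and angles $\theta_0,\dots,\theta_L$ in $[-\phi,\phi]$, where $\phi<\pi/2$. No two of them are antipodal. The lemma gives $|E-C_0|\ge r$, with equality exactly when $|F|=1$. This is part (b) of Theorem~\ref{thm:boundary}.

For part (a), note that $2E/r$ is a sum of $K$ distinct solutions of $\lambda^{2K}=(-1)^{K-1}$. It is therefore an eigenvalue for the half-filled ring of $2K$ sites. By Sec.~\ref{sec:pbc_boundary}, $|E|\le R$, with equality only at points $Re^{i\pi k/K}$. For odd $k$ these points are centers, which part (b) excludes. For even $k$ they are the tips. This completes the proof of Theorem~\ref{thm:boundary}.

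\section{Quantification of spikes}\label{sec:spikes}

In the setting of Theorem~\ref{thm:boundary}, we now recover the large-$L$ statements of Ref.~\cite{NPH} for both boundary conditions at once. The sharpness of the spikes is measured there by comparing the distance $d_t=|T_1-T_0|$ between tips with the depth $d_b=R-(M-r)$ of an arc. The imaginary and real parts of Eq.~\eqref{eq:triangle} give
\begin{align}
d_t&=2R\sin(\pi/K)=2r\sin\phi,\\
d_b&=R\,[1-\cos(\pi/K)]+r\,(1-\cos\phi),
\end{align}
and so
\begin{equation}
\frac{2d_b}{d_t}=\tan\frac{\phi}{2}+\tan\frac{\pi}{2K}.
\end{equation}
Let $L\to\infty$. For pbc at fixed density $\rho=N/L\le1/2$, the ratio tends to $\tan(\pi\rho/2)$ and the spikes survive. For pbc at fixed $N$, it tends to zero. For obc it tends to $1$, as for the half-filled ring.

For obc, and for pbc at fixed $\rho>0$, the radius $R$ is of order $Kr$ and the spectrum divided by $R$ becomes dense in the unit disk. To see this, average $|E|^2$ using Theorem~\ref{thm:spectrum}. The mean is $N(L-N)/(L-1)$ for pbc and $Kr^2/4$ for obc with $L\ge2$. So some eigenvalue has $|E|\le r\sqrt K$. By replacing one root, or reversing two signs, at a time, we join it to a tip through eigenvalues at most $2r$ apart. The rotations of this chain by multiples of $2\pi/K$ come within $O(r\sqrt K)$ of every point of the disk $|z|\le R$.

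\section{Conclusion and Discussion}\label{sec:discussion}

We have proved the spectrum and the spiky spectral boundary of $H_0$ for the ring and for the totally asymmetric open chain. Equation~\eqref{eq:cycle} gives the single-body energies, and the positivity of $H_0$ gives the parity rule. The arcs have a common origin for both boundary conditions: an eigenvalue differs from a center $C_k$ by an odd number of vectors of length $r$, whose directions prevent the sum from being shorter than $r$.

If backward hops and reverse reservoir rates are added to the open chain, $\hat H$ is still bilinear in the operators \eqref{eq:JW}. The arrows in Eq.~\eqref{eq:cycle} then run in both directions, and we have not analyzed the resulting boundary. The main open problem is $U=1$. There the Bethe roots move as the eigenstate changes, so the lemma does not apply directly.

\appendix

\section{Bethe equations for ASEP with pbc}

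The other analytical result of Ref.~\cite{NPH} is the set of Bethe equations for general $U$. We check them by the usual coordinate argument \cite{GS,GM}, for which we claim no novelty. On the ring, $\mathcal I$ is the number of adjacent pairs of particles minus $N$. Put $f(u,v)=q+puv-Uu$. For non-zero $z_1,\dots,z_N$ and $x\in\mathbb Z^N$, define
\begin{equation}
\psi(x)=\sum_{\pi\in S_N}\operatorname{sgn}(\pi)\prod_{j<k}f(z_{\pi(k)},z_{\pi(j)})\prod_jz_{\pi(j)}^{-x_j}.
\end{equation}
Each term satisfies
\begin{equation}\label{eq:free}
\sum_j\left[p\psi(x-e_j)+q\psi(x+e_j)-U\psi(x)\right]=E\psi(x),
\end{equation}
where $e_j$ are the unit vectors of $\mathbb Z^N$ and $E=\sum_j(pz_j+q/z_j-U)$. The periodicity condition $\psi(x_1,\dots,x_N)=\psi(x_2,\dots,x_N,x_1+L)$ holds term by term if
\begin{equation}\label{eq:bethe}
z_j^L\prod_{k\ne j}f(z_k,z_j)=(-1)^{N-1}\prod_{k\ne j}f(z_j,z_k)
\end{equation}
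for all $j$. These are the Bethe equations of Ref.~\cite{NPH} with denominators cleared.

Assume Eq.~\eqref{eq:bethe} and let $x$ be a configuration on the ring. The left side of Eq.~\eqref{eq:free} exceeds $(H_U\psi)(x)$ by
\begin{equation}
p\,\psi(y,y)+q\,\psi(y+1,y+1)-U\psi(y,y+1)
\end{equation}
for each pair of particles at adjacent sites $y,y+1$, where the other coordinates are suppressed. By periodicity, a pair at sites $L,1$ is no different from the others. Consider the term in which the two particles carry $z_a$ and $z_b$, in this order. Their plane waves contribute $(z_az_b)^{-y-1}f(z_a,z_b)$, and the amplitude contains $f(z_b,z_a)$. The product is symmetric in $a$ and $b$, so the terms cancel in pairs because of the sign. Hence $H_U\psi=E\psi$, and $E$ is an eigenvalue whenever $\psi$ is non-zero on some configuration.

\end{document}
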